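\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cx}{\le_{cx}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }

\title{Bounding the Cost of Price Misperceptions in Binary Investments
When Agents Choose What to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I bound what agents lose from not knowing the price of an investment, counting
both their mistakes and the effort they spend avoiding mistakes, using a cross
section of choices and prices. Agents are risk neutral, know one exogenous
component of the price, hold correct priors on the hidden remainder, and learn
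about that remainder optimally. Their perceived returns and learning costs are
heterogeneous and have no assumed functional form. If the hidden component is
exogenous, twice the cost of mistakes plus the cost of attention equals its
variance times the gap between the demand responses to known and hidden prices.
The same quantities give sharp bounds on the total loss, with endpoints within a
factor of two. These statements are exact when summed over known prices. Under
smoothness and moment conditions they hold at prevailing prices up to a
third-order error, including with several alternatives if hidden prices are
bounded. With exogenous hidden prices, the control function model of Harris
(2021) is consistent with optimal learning exactly when its control function
coefficient lies in $[0,1]$.
\end{abstract}

\section{Introduction}

This paper shows that choices and prices reveal, to within a factor of two, what
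it costs optimizing agents not to be told the price of a binary investment. My
starting point is Harris (2021), who puts perceived returns on a dollar scale by
using price variation that is de facto known to agents. He sets aside exogenous
variation that agents only partly notice. That variation bears on a policy
question his framework raises: how much would students, patients or exporters
gain if prices were disclosed? The difficulty is that agents decide how much to
find out. Disclosure spares them both their mistakes and their effort, and the
effort is not recorded in the data.

Suppose the price is the sum of a known component and an exogenous hidden
component with variance $\sigma^2$. Let $D$ be the fall in take-up per dollar of
the known component and $(1-\rho)D$ the fall per dollar of the hidden one. Let
$M$ be the cost of mistakes and $C$ the cost of attention. The main result is
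the identity
\begin{equation}\label{intro1}
2M+C=\rho\,\sigma^2D,
\end{equation}
together with the bounds
\begin{equation}\label{intro2}
\tfrac12\rho\,\sigma^2D\;\le\;M+C\;\le\;\tfrac12\rho(2-\rho)\,\sigma^2D.
\end{equation}
Both are exact when losses and responses are integrated over the known price,
and the bounds are then sharp given $\rho$ and the distribution of the hidden
component (Theorem \ref{T1}). At prevailing prices they hold up to an error of
third order in the hidden component, provided that agents are smoothly
distributed around the margin (Theorem \ref{T2}). The same is true with any
number of alternatives when hidden prices are bounded and known prices are
smoothly distributed (Theorem \ref{T3}).

No form is assumed for the cost of learning. Agents may pay a fee, search
sequentially, pay an entropy cost, or receive free signals. These technologies
may differ across agents and depend on their perceived returns. I do assume that
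agents are risk neutral, that they optimize, that their learning concerns only
the price, and that their prior on its hidden component is correct. As in Harris
(2021), their beliefs about the returns themselves need not be rational.

The bounds differ substantially from the usual welfare triangle. If everyone
scales the hidden price by $1-\rho$, mistakes cost $\frac12\rho^2\sigma^2D$. I
show that this is the smallest possible cost of mistakes, and that it occurs
only when the total loss is as large as possible. When hidden prices have ninety
percent of the effect of known prices, (\ref{intro2}) puts the total loss
between 10 and 19 times the triangle.

The number $\rho$ is the coefficient on the control function in Harris's
estimator. His Appendix C relies on the condition $\rho\in[0,1]$ and remarks
that the upper limit lacks a theoretical basis. With exogenous hidden prices,
this condition is necessary and sufficient for his model to describe optimal
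learning. His estimates then give a sharp upper bound on the value of disclosure
at every price (Theorem \ref{T4} and Corollary \ref{C1}).

The comparison of the two demand responses comes from Chetty, Looney and Kroft
(2009). Taubinsky and Rees-Jones (2018) show that the dispersion of
under-reaction matters as well as its mean. For agents who scale the hidden
price by fixed weights in $[0,1]$, their reasoning places $M$ between
$\frac12\rho^2\sigma^2D$ and $\frac12\rho\sigma^2D$. The latter value is also
the familiar loss from signal extraction with free signals (Gabaix, 2019).
These calculations do not price the effort, although Morrison and Taubinsky
(2023) find that attention responds to stakes. To my knowledge, the identity
linking $C$ to the two responses is new, as are the resulting bounds on the
total loss.

Existing measurements of attention costs restrict either payoffs or
technologies. Caplin and Dean (2015), Caplin, Csaba, Leahy and Nov (2020) and
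Lin (2022) bound or recover general costs from the behavior of a decision maker
across choice problems. I use their envelope reasoning, but here each agent is
seen once and has a private value. Brown and Jeon (2024), Wang (2026) and
Kristensen and Zhu (2026) allow unobserved tastes and identify model primitives
under the entropy cost of Mat\v{e}jka and McKay (2015). Dickstein and Morales
(2018) and Gualdani and Sinha (2020) leave information largely unspecified and
bound the parameters of payoffs, without measuring what information costs.

Section \ref{model} sets out the model. Section \ref{strategy} states the
results, Section \ref{examples} works through two examples, and Section
\ref{concl} discusses limitations. Appendices \ref{AppA} and \ref{AppB} contain
the proofs. Appendix \ref{AppC} applies the argument to the moment inequalities
studied by Harris.

\section{Model}\label{model}

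Agent $i$ either invests, $S_i=1$, or does not, $S_i=0$. Her perceived return
before paying the price is $R_i$. It is measured in dollars, is net of forgone
income and nonpecuniary costs, and may be biased in any way. The price is
\[
Price_i=z_i+u_i,\qquad \E[u_i]=0,\qquad \sigma^2=\Var(u_i)\in(0,\infty).
\]
The agent knows $R_i$ and $z_i$ but must learn about $u_i$. The researcher sees
$(S_i,z_i,u_i)$. In Harris's notation, $z_i$ is the fitted price $Z_i\delta$
from known instruments and $u_i$ is the first-stage residual. Alternatively,
$u_i$ may be a poorly publicized policy shock, with the rest of the perceived
price folded into $R_i$. Covariates are held fixed throughout.

An agent's \emph{technology} is any collection of signals about $u_i$. Each
signal has a nonnegative dollar cost, and at least one, possibly uninformative,
is free. A sequential search plan counts as one signal, priced at its expected
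cost. A strategy selects a signal and then an action, possibly at random. I
summarize it by its expected cost $c$ and the probability $s(u)$ of investing
when the hidden price is $u$. An agent's \emph{type} consists of $R_i$, her
prior on $u_i$, and her technology. Expectations under her prior are written
$\E_i$. The following assumptions are maintained.

\begin{asm}
At each known price $z$, the agent uses a strategy $(s_{i,z},c_{i,z})$ that
maximizes $\E_i[(R_i-z-u)s(u)]-c$. Maximizers exist and are selected measurably.
\end{asm}

\begin{asm}
The agent's prior is the distribution of $u_i$ conditional on her type. The
known price $z_i$ is independent of the type and $u_i$ jointly, and
$\E[R_i^2]<\infty$.
\end{asm}

Prices may be endogenous, since $u_i$ may be correlated with $R_i$. I call the
hidden price \emph{exogenous} when it is independent of the type. In either case
the information that an agent ends up with can depend on both $R_i$ and $z_i$.

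Write $x_+=\max\{x,0\}$. The average costs of mistakes and of attention at known
price $z$ are
\[
M(z)=\E\big[(R_i-z-u_i)_+-(R_i-z-u_i)s_{i,z}(u_i)\big],\qquad C(z)=\E[c_{i,z}].
\]
Their sum $L(z)=M(z)+C(z)$ is the average amount that agents would pay to have
$u_i$ disclosed. Take-up is $Q(z,u)=\Pr(S_i=1\mid z_i=z,u_i=u)$, and
$q(z)=\E[Q(z,u_i)]$ is the demand curve in the known price.

\section{Empirical Strategy}\label{strategy}

I first integrate over the known price, which gives exact statements. I then
turn to the population at its prevailing prices, and finally to each price
separately. The first and last of these use $Q$ along the whole line, which is
observed if $z_i$ has an everywhere positive density. The second uses only a
demand slope and a covariance.

\subsection{Losses Summed over Known Prices}

Let $\bar M=\int M(z)\,dz$, and define $\bar C$ and $\bar L$ likewise. Define
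$\rho$ by
\begin{equation}\label{rho}
1-\rho=-\frac1{\sigma^2}\int\Cov(S_i,u_i\mid z_i=z)\,dz.
\end{equation}
The right side sums the responses of take-up to the hidden price. The responses
to the known price sum to one, because $q$ falls from one to zero. Thus $1-\rho$
is the ratio of the two total responses.

\begin{thm}\label{T1}
The integrals above converge absolutely, and the following hold.

(a) $\rho\,\sigma^2=\Cov(R_i,u_i)+2\bar M+\bar C$.

(b) If $\Cov(R_i,u_i)=0$, then $0\le\rho\le1$ and $(\bar M,\bar C)$ lies on the
segment
\begin{equation}\label{segment}
2\bar M+\bar C=\rho\,\sigma^2,\qquad 0\le\bar C\le\rho(1-\rho)\sigma^2.
\end{equation}
In particular, $\frac12\rho\,\sigma^2\le\bar L\le\frac12\rho(2-\rho)\sigma^2$.

(c) Fix $\rho\in[0,1]$ and any marginal distributions of $u_i$ and $R_i$ allowed
by the model. Every point of the segment (\ref{segment}) is attained by a
population with an exogenous hidden price.

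(d) If $\Cov(R_i,u_i)\ge0$, then $\rho\ge0$ and the upper bound on $\bar L$
remains valid with $\min\{\rho,1\}$ in place of $\rho$.
\end{thm}

Part (a) splits under-reaction into selection, mistakes and effort. Part (d)
covers price discrimination, in which those with high returns face high prices.

To see where the identity comes from, consider one agent facing an exogenous
hidden price, and let $x=R_i-z$. Her maximized payoff $v(x)$ is convex, and it
lies between her payoffs with no information and with free information. It can
therefore be written $v(x)=\E(x-A)_+$ for a mean-zero variable $A$ that is less
dispersed than $u_i$. Her total loss integrates to $\frac12(\sigma^2-\Var A)$.
By the envelope theorem, $v-xv'$ is what she saves by investing when the hidden
price is low, less what she pays for attention. This integrates to $\Var A$.

In a cross section, $\Var A$ is confounded with the dispersion of $R_i$. It
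cancels when the two equations are combined, and the savings that remain are
observed as a covariance. Integrating over the distance from the margin is
essential here. With a continuous quantity and linear demand, learning is worth
the same at every known price, so everyone could be paying for full information
while $\rho=0$. With a binary investment and an exogenous hidden price, $\rho=0$
forces $\bar C=0$.

\subsection{Losses at Prevailing Prices}

Let $M$, $C$ and $L$ be the averages of $M(z_i)$, $C(z_i)$ and $L(z_i)$ in the
population. Let $D$ be the rate at which take-up falls when all known prices
rise together. Put
\[
H=\sigma^2D,\qquad B=-\Cov(S_i,u_i).
\]

\begin{thm}\label{T2}
Let the hidden price be exogenous, with $\E|u_i|^3<\infty$. Suppose that,
conditional on each technology, $R_i-z_i$ has a continuous density $f$. Suppose
these densities have a common bound and satisfy $|f(x)-f(0)|\le\Lambda|x|$ on
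the convex hull of the support of $u_i$. With
$\varepsilon=\frac32\Lambda\,\E|u_i|^3$,
\begin{equation}\label{local}
\begin{gathered}
|2M+C-(H-B)|\le\varepsilon,\\
\tfrac12(H-B)-\varepsilon\;\le\;L\;\le\;
\min_{0\le\gamma\le1}\Big\{\tfrac12(1+\gamma^2)H-\gamma B\Big\}+\varepsilon .
\end{gathered}
\end{equation}
\end{thm}

If $H>0$ and $0\le B\le H$, the minimum is at $\gamma=B/H$. Then (\ref{local})
gives (\ref{intro1}) and (\ref{intro2}) up to $\varepsilon$, with $1-B/H$ in the
role of $\rho$. The smoothness condition holds whenever the observed variable
$z_i$ has a $\Lambda$-Lipschitz density, so it need not restrict types at all.
If $u_i$ is bounded and $f$ is flat over its range, then $\varepsilon=0$ and the
technologies used in Theorem \ref{T1}(c) attain both bounds.

Harris leaves open the extension of his approach to demand systems such as that
of Berry, Levinsohn and Pakes (1995). The present bounds extend to such choices
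when payoffs are measured in dollars and prices are exogenous. Let alternative
$j=0,\dots,J$ pay $R_{ij}-z_{ij}-u_{ij}$, with all three terms zero for $j=0$.
Signals now concern the vector $u_i$, and the agent optimally selects a signal
and then an alternative. Define $M$, $C$ and $L$ as before. Let $S_{ij}$
indicate the choice of $j$, let $\Sigma=\Var(u_i)$, and let $\mathbf D$ be minus
the Jacobian of the $J$ inside shares with respect to known prices.

\begin{thm}\label{T3}
Suppose that $u_i$, $z_i$ and the type are mutually independent, $\E[u_i]=0$,
and $|u_{ij}-u_{ik}|\le r$ for all $0\le j,k\le J$. Suppose $z_i$ has a
continuously differentiable density $w$ with
$w(z)+|\nabla w(z)|\le K_0(1+|z|)^{-J-1}$. Then (\ref{local}) holds with
\[
H=\mathrm{tr}(\mathbf D\Sigma),\qquad B=-\sum_j\Cov(S_{ij},u_{ij}),\qquad
\varepsilon=Kr^3,
\]
where $K$ depends only on $J$ and $K_0$.
\end{thm}

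\subsection{Losses at Each Price with a Control Function}

A nonparametric control function model represents take-up as
\begin{equation}\label{npcf}
Q(z,u)=\Pr\big(t(U,u)\ge z\big),
\end{equation}
where $U$ is uniform on $(0,1)$ and independent of $u_i$, and $t$ is
nondecreasing in its first argument. Thus $t(\alpha,u)$ is the $\alpha$-quantile
of perceived returns, gross of the known price, that a researcher would report
for agents with residual $u$. Average each quantile over the residual:
\[
\bar t(\alpha)=\E[t(\alpha,u_i)],\qquad R^*=\bar t(U).
\]
Write $Y\cx Y'$ if $\E\varphi(Y)\le\E\varphi(Y')$ for all convex $\varphi$.

\begin{thm}\label{T4}
If the hidden price is exogenous and (\ref{npcf}) holds, then $R_i\cx R^*$ and
\begin{equation}\label{point}
L(z)\le\E(R^*-z-u_i)_+-\int_z^\infty q(z')\,dz'\qquad\text{for every }z.
\end{equation}
Suppose also that, for every $\alpha$, $t(\alpha,u)$ is nonincreasing in $u$ and
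$t(\alpha,u)+u$ is nondecreasing in $u$. Then a single population with an
exogenous hidden price reproduces $Q$ and attains (\ref{point}) at every $z$.
\end{thm}

The additional condition says that a hidden dollar lowers each quantile by
between zero and one dollar. Harris's specification is the linear case
\begin{equation}\label{cf}
Q(z,u)=\Pr\big(\theta+\xi\ge z+(1-\rho)u\big),
\end{equation}
where $\xi$ is independent of $u_i$, with mean zero and variance
$\sigma_\xi^2<\infty$. The coefficient $\rho$ in (\ref{cf}) equals the one
defined in (\ref{rho}).

\begin{cor}\label{C1}
Consider populations with an exogenous hidden price.

(a) Some population generates (\ref{cf}) if and only if $0\le\rho\le1$. In that
case the sharp upper bound on $L(z)$ is
\[
\E(\theta+\xi-z-u_i)_+-\E\big(\theta+\xi-z-(1-\rho)u_i\big)_+ .
\]

(b) Let $0\le\rho\le1$ and let $\xi$ and $u_i$ be normal. Given $Q$, the
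identified set for $\Var(R_i)$ is
\begin{equation}\label{varset}
\Big[\big(\sigma_\xi^2-\rho(1-\rho)\sigma^2\big)_+,\ \sigma_\xi^2\Big],
\end{equation}
and $\bar C=\Var(R_i)-\sigma_\xi^2+\rho(1-\rho)\sigma^2$.

(c) If, in the setting of (b), technologies are also independent of $R_i$, the
identified set for the distribution of $R_i$ consists of the normal
distributions with mean $\theta$ and variance in (\ref{varset}).
\end{cor}

When $\sigma_\xi^2\ge\rho(1-\rho)\sigma^2$, part (b) says that all points of the
segment (\ref{segment}) are compatible with the same choice probabilities. No
other use of the data can then narrow Theorem \ref{T1}. When the inequality
fails, the data show that attention is costly. Part (c) gives sharp lower and
upper bounds at every price on the value of disclosure and on take-up after
disclosure, since both are determined by $q$ and the distributions of $R_i$ and
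$u_i$.

\section{Examples}\label{examples}

\subsection{Example with a Fee for Looking Up the Price}

Let $u_i=\pm1$ with equal probabilities, and fix $\rho\in(0,1)$. In one
population a share $1-\rho$ is told the price and the rest cannot learn it. In
another, anyone can learn it for a fee of $\rho/2$. Learning is worth
$(1-|x|)_+/2$ at $x=R_i-z$, so agents in the second population pay when
$|x|<1-\rho$. Both populations satisfy (\ref{rho}). Direct integration gives
Table \ref{tab}, so these two elementary technologies lie at opposite ends of
the segment.

\begin{table}[h]\centering
\caption{Losses Summed over Known Prices}\label{tab}
\begin{tabular}{l|ccc}
\hline\hline
 & Mistakes $\bar M$ & Attention $\bar C$ & Total $\bar L$\\ \hline
Some are told & $\rho/2$ & $0$ & $\rho/2$\\
Anyone can pay & $\rho^2/2$ & $\rho(1-\rho)$ & $\rho(2-\rho)/2$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Example with a Known and a Partly Known Instrument}

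Harris's second simulation has two independent normal instruments, each with
variance 9. One is known to agents. The other moves perceived prices by $5/9$ of
a dollar per dollar, and he shows that it is invalid for his purpose. Take the
known one as $z_i$ and the other as $u_i$. His design then implies (\ref{cf})
with normal $\xi$, $\theta=1$, $\rho=4/9$ and $\sigma_\xi^2=200/9$.

Suppose these choice probabilities came from the agents of Section \ref{model},
with $u_i$ exogenous. Corollary \ref{C1} gives $\Var(R_i)\in[20,200/9]$. If
technologies are independent of returns, the loss per agent is
\[
\psi\big(\sqrt{\Var(R_i)+18}\big)-\psi\big(\sqrt{34}\big),\qquad
\psi(s)=\Phi(1/s)+s\,\phi(1/s),
\]
so its identified set is $[0.131,0.201]$ to three decimals. The leading terms of
Theorem \ref{T2}, with $D=0.0674$, give $[0.135,0.210]$. The triangle
$\frac12\rho^2\sigma^2D$ is $0.060$.

\section{Conclusions}\label{concl}

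A known price shock supplies a dollar scale for perceived returns. Paired with
an exogenous hidden one, it also measures what optimizing agents lose because
the price is hidden, including effort that is never observed. The measurement
does not require a model of how they learn.

The results have limits. Losses are valued at agents' own perceived returns, so
errors about the returns themselves are not counted. I have not covered wrong
priors on the hidden price, or joint learning about prices and returns. The
bounds also omit any response of sellers to disclosure. Finally, I do not have a
general sharp lower bound on the loss at a single price. I obtain one in the
normal model of Corollary \ref{C1}(c) and in the flat case of Theorem \ref{T2};
otherwise the lower bound carries the error $\varepsilon$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

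Berry, S., J. Levinsohn and A. Pakes (1995): ``Automobile Prices in Market
Equilibrium,'' \emph{Econometrica}, 63.

Brown, Z. and J. Jeon (2024): ``Endogenous Information and Simplifying Insurance
Choice,'' \emph{Econometrica}, 92.

Caplin, A., D. Csaba, J. Leahy and O. Nov (2020): ``Rational Inattention,
Competitive Supply, and Psychometrics,'' \emph{Quarterly Journal of Economics},
135.

Caplin, A. and M. Dean (2015): ``Revealed Preference, Rational Inattention, and
Costly Information Acquisition,'' \emph{American Economic Review}, 105.

Chetty, R., A. Looney and K. Kroft (2009): ``Salience and Taxation: Theory and
Evidence,'' \emph{American Economic Review}, 99.

Cram\'er, H. (1936): ``\"Uber eine Eigenschaft der normalen
Verteilungsfunktion,'' \emph{Mathematische Zeitschrift}, 41.

Dickstein, M. and E. Morales (2018): ``What Do Exporters Know?''
\emph{Quarterly Journal of Economics}, 133.

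Gabaix, X. (2019): ``Behavioral Inattention,'' \emph{Handbook of Behavioral
Economics}, 2.

Gentzkow, M. and E. Kamenica (2016): ``A Rothschild--Stiglitz Approach to
Bayesian Persuasion,'' \emph{American Economic Review}, 106.

Gualdani, C. and S. Sinha (2020): ``Identification and Inference in Discrete
Choice Models with Imperfect Information,'' arXiv:1911.04529.

Harris, C. (2021): ``Identifying and Estimating Perceived Returns to Binary
Investments,'' arXiv:2101.10941.

Kristensen, D. and R. Zhu (2026): ``Identification of Rational
Inattention--Additive Random Utility Models,'' arXiv:2611.14752.

Lewbel, A. (1997): ``Semiparametric Estimation of Location and Other Discrete
Choice Moments,'' \emph{Econometric Theory}, 13.

Lin, Y.-H. (2022): ``Stochastic Choice and Rational Inattention,''
\emph{Journal of Economic Theory}, 202.

Mat\v{e}jka, F. and A. McKay (2015): ``Rational Inattention to Discrete Choices:
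A New Foundation for the Multinomial Logit Model,'' \emph{American Economic
Review}, 105.

Meilijson, I. and A. N\'adas (1979): ``Convex Majorization with an Application
to the Length of Critical Paths,'' \emph{Journal of Applied Probability}, 16.

Morrison, W. and D. Taubinsky (2023): ``Rules of Thumb and Attention
Elasticities: Evidence from Under- and Overreaction to Taxes,'' \emph{Review of
Economics and Statistics}, 105.

Shaked, M. and J. G. Shanthikumar (2007): \emph{Stochastic Orders}, Springer.

Taubinsky, D. and A. Rees-Jones (2018): ``Attention Variation and Welfare:
Theory and Evidence from a Tax Salience Experiment,'' \emph{Review of Economic
Studies}, 85.

Wang, H. (2026): ``Estimating a Rational Inattention Discrete Choice Model: A
Semiparametric Approach,'' arXiv:2611.18479.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proofs for Binary Investments}\label{AppA}

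I use three standard facts. Here $F_Y^{-1}$ is the quantile function of $Y$.

\emph{Convex order.} For integrable variables with equal means, $Y\cx Y'$ is
equivalent to $\E(x-Y)_+\le\E(x-Y')_+$ for all $x$. It is also equivalent to
$\int_\alpha^1F_Y^{-1}\le\int_\alpha^1F_{Y'}^{-1}$ for all $\alpha\in(0,1)$
(Shaked and Shanthikumar, 2007, Section 3.A).

\emph{Rearrangement.} If $0\le s\le1$, $\E s(Y)=p$, and $\varphi$ is
nondecreasing with $\varphi(Y)$ integrable or nonnegative, then
\begin{equation}\label{rearr}
\E[s(Y)\varphi(Y)]\ge\int_0^p\varphi\big(F_Y^{-1}(\alpha)\big)\,d\alpha .
\end{equation}

\emph{Moments.} If $\E Y=0$, the function $G_Y(x)=\E(x-Y)_+-x_+$ equals
$\E(Y-x)_+$ for $x\ge0$ and $\E(x-Y)_+$ for $x<0$. Hence
\begin{equation}\label{mom}
\int G_Y(x)\,dx=\tfrac12\E Y^2,\qquad\int|x|\,G_Y(x)\,dx=\tfrac16\E|Y|^3 .
\end{equation}

\subsection{One Agent}

Fix a type. Let $\mu_i=\E_i[u]$, $e=u-\mu_i$ and $\sigma_i^2=\E_i[e^2]$, and
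index the known price by $x=R_i-\mu_i-z$. For the strategy chosen at $x$, let
$p(x)=\E_i[s]$ and $b(x)=-\E_i[es]$. Let $c(x)$ be its cost and $m(x)\ge0$ its
expected cost of mistakes. The maximized payoff is
\begin{equation}\label{v}
v(x)=xp(x)+b(x)-c(x)=\E_i(x-e)_+-m(x)-c(x).
\end{equation}

The first lemma applies the correspondence between convex functions and
mean-preserving contractions, used by Gentzkow and Kamenica (2016), to payoffs
net of costs. Reading a choice probability as the distribution function of a
threshold follows Lewbel (1997). Wang (2026) shows that entropy costs preserve
the mean of this threshold and reduce its variance.

\begin{lem}\label{L1}
There is a random variable $A\cx e$, whose distribution depends only on the
prior and the technology, such that $v(x)=\E(x-A)_+$. Moreover
$p(x)=\Pr(A\le x)$ whenever $x$ is not an atom of $A$.
\end{lem}

\pf{Proof} The function $v$ is a supremum of affine functions with slopes in
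$[0,1]$. Always and never investing are free, so
$x_+\le v(x)\le\E_i(x-e)_+$. Thus $v$ is convex, $v(x)\to0$ as $x\to-\infty$,
and $v(x)-x\to0$ as $x\to\infty$. Its right derivative is therefore the
distribution function of some $A$, and integrating gives $v(x)=\E(x-A)_+$.

Since $x-v(x)=\E\min\{x,A\}$, monotone convergence gives $\E A=0$. The upper
bound on $v$ then gives $A\cx e$. Finally, the strategy chosen at $x$ is feasible
at every other $x'$, so $p(x)$ is a subgradient of $v$ at $x$. $\blacksquare$

\begin{lem}\label{L2}
Let $W=\E A^2$. Then $b\ge c$ almost everywhere, and
\begin{equation}\label{three}
\int(m+c)=\tfrac12(\sigma_i^2-W),\qquad\int(b-c)=W,\qquad
\int b\le\sigma_i\sqrt W .
\end{equation}
Consequently, for every $\gamma\ge0$,
\begin{equation}\label{two}
\int(2m+c+b)=\sigma_i^2,\qquad
\int(m+c+\gamma b)\le\tfrac12(1+\gamma^2)\sigma_i^2 .
\end{equation}
\end{lem}

\pf{Proof} By (\ref{v}), $m+c=G_e-G_A$, so the first equality follows from
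(\ref{mom}). Except at atoms of $A$,
\begin{equation}\label{bc}
b(x)-c(x)=v(x)-xp(x)=-\E[A\,1\{A\le x\}]=
\begin{cases}\E[A\,1\{A>x\}],&x\ge0,\\ \E[\,|A|\,1\{A\le x\}],&x<0.\end{cases}
\end{equation}
This is nonnegative and integrates to $W$.

For the inequality, let $U$ be uniform and put $e^*=F_e^{-1}(U)$ and
$A^*=F_A^{-1}(U)$. Except at atoms, $\{A^*\le x\}=\{U\le p(x)\}$. By
(\ref{rearr}) and $\E e^*=0$,
\[
b(x)\le-\E[e^*1\{A^*\le x\}]=\E\big[e^*(1\{0\le x\}-1\{A^*\le x\})\big].
\]
The difference of indicators integrates over $x$ to $A^*$, and its absolute
value to $|A^*|$. Fubini's theorem and the Cauchy--Schwarz inequality give
$\int b\le\E[e^*A^*]\le\sigma_i\sqrt W$.

The equality in (\ref{two}) follows from $2m+c+b=2(m+c)+(b-c)$. The inequality
follows from $\gamma\sigma_i\sqrt W\le\frac12(\gamma^2\sigma_i^2+W)$.
$\blacksquare$

The next lemma supplies the technologies used to prove sharpness.

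\begin{lem}\label{L3}
Let $u$ have mean zero, and let $y$ be a signal with $\E[u\mid y]=y$. Let $a(y)$
have mean zero, with $a(y)$ and $y-a(y)$ both nondecreasing. Suppose the agent
can buy any garbling $g$ of $y$ at the cost
\[
\tfrac12\,\E\big|\E[y-a(y)\mid g]\big| .
\]
Then at each $x$ it is optimal to learn whether $a(y)\le x$ and to invest if so.
Under this rule, $A$ has the distribution of $a(y)$ and $\int b=\E[u\,a(y)]$.
\end{lem}

\pf{Proof} Let $h=\E[y-a(y)\mid g]$, which has mean zero. Any action $S$ based
on $g$ satisfies $\E[Su]=\E[Sy]$ and
$-\E[S(y-a(y))]=-\E[Sh]\le\frac12\E|h|$. The payoff is therefore
\[
\E[S(x-y)]-\tfrac12\E|h|\le\E[S(x-a(y))]\le\E(x-a(y))_+ .
\]
Now take $g=S=1\{a(y)\le x\}$. This event selects the lowest values of $y$, and
$y-a(y)$ is nondecreasing with mean zero. Hence $h\le0$ on the event and $h\ge0$
off it, and both inequalities are equalities. The formula for $\int b$ is the
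Fubini calculation in Lemma \ref{L2}. $\blacksquare$

\medskip
By Jensen's inequality, these costs weakly increase with informativeness. They
also vanish for an uninformative signal.

\subsection{Proof of Theorem \ref{T1}}

Attach a subscript $i$ to the objects above, and write $\bar m_i$, $\bar c_i$
and $\bar b_i$ for the integrals of $m_i$, $c_i$ and $b_i$. By Lemma \ref{L2},
each lies in $[0,\sigma_i^2]$. Let $T_i=R_i-\mu_i-A_i$, with $A_i$ drawn
conditionally on the type. Then $\E T_i^2<\infty$. For almost every $z$, type $i$
invests with probability $P_i(z)=\Pr(T_i\ge z\mid\text{type})$. Therefore
\begin{equation}\label{mean}
\int\big(P_i(z)-1\{z\le0\}\big)dz=R_i-\mu_i,\qquad
\int\big|P_i(z)-1\{z\le0\}\big|dz=\E[\,|T_i|\mid\text{type}].
\end{equation}

\pf{Part (a)} Since $\E\mu_i=0$,
\[
-\Cov(S_i,u_i\mid z_i=z)=\E[b_i(R_i-\mu_i-z)]
-\E\big[\mu_i(P_i(z)-1\{z\le0\})\big].
\]
Both terms are absolutely integrable in $z$, the second because
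$\E|\mu_iT_i|<\infty$. Integrating gives
\[
(1-\rho)\sigma^2=\E\bar b_i-\Cov(R_i,u_i)+\E\mu_i^2 .
\]
Subtract this from $\sigma^2=\E\sigma_i^2+\E\mu_i^2$, and use
$\sigma_i^2-\bar b_i=2\bar m_i+\bar c_i$ from (\ref{two}).

\pf{Parts (b) and (d)} By (\ref{three}),
$2\bar m_i=\sigma_i^2-2\bar b_i+W_i$ and $\bar b_i^2\le\sigma_i^2W_i$. Hence
\[
(2\bar m_i+\bar c_i)^2=(\sigma_i^2-\bar b_i)^2\le2\sigma_i^2\,\bar m_i .
\]
Let $\Delta=2\bar M+\bar C$. Take square roots, average over types, and apply
the Cauchy--Schwarz inequality with $\E\sigma_i^2\le\sigma^2$. This gives
\[
\frac{\Delta^2}{2\sigma^2}\le\bar M\le\frac\Delta2,
\]
where the second inequality is $\bar C\ge0$. It follows that
\[
0\le\Delta\le\sigma^2,\qquad\bar C\le\Delta-\frac{\Delta^2}{\sigma^2},\qquad
\frac\Delta2\le\bar L=\Delta-\bar M\le\Delta-\frac{\Delta^2}{2\sigma^2}.
\]
For (b), substitute $\Delta=\rho\sigma^2$. For (d), note that
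$0\le\Delta\le\min\{\rho,1\}\sigma^2$ and that the last bound increases in
$\Delta$ on $[0,\sigma^2]$.

\pf{Part (c)} If $\rho=1$, give everyone no information. Otherwise choose
$\omega\in[1-\rho,1]$. Independently of $R_i$, give a share $(1-\rho)/\omega$ of
agents the technology of Lemma \ref{L3} with $y=u$ and $a(u)=\omega u$. Give the
rest no information. Then $\E\bar b_i=(1-\rho)\sigma^2$, so (\ref{rho}) holds,
and $\E W_i=\omega(1-\rho)\sigma^2$. Thus
$\bar C=(1-\omega)(1-\rho)\sigma^2$, which covers $[0,\rho(1-\rho)\sigma^2]$ as
$\omega$ varies. $\blacksquare$

\subsection{Proof of Theorem \ref{T2}}

Condition on a technology. Here $e=u$ and $x=R_i-z_i$. Agents with the same $x$
might select different maximizers, so average their strategies. The average is a
randomized maximizer, and Lemmas \ref{L1} and \ref{L2} apply to it.

Let $I$ be the closed convex hull of the support of $u$. Since $A\cx u$, the
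variable $A$ takes values in $I$. The function $n=2m+c+b=2(G_u-G_A)+(b-c)$ is
nonnegative almost everywhere and vanishes outside $I$. By (\ref{mom}) and
(\ref{bc}),
\[
\int|x|\,n(x)\,dx=\tfrac13\big(\E|u|^3-\E|A|^3\big)+\tfrac12\E|A|^3
\le\tfrac12\E|u|^3 .
\]
For $\gamma\in[0,1]$ we also have $0\le m+c+\gamma b\le n$ almost everywhere.
Replacing $f(x)$ by $f(0)$ and using (\ref{two}) therefore gives
\begin{equation}\label{f0}
\begin{gathered}
\Big|\int nf-\sigma^2f(0)\Big|\le\tfrac12\Lambda\E|u|^3,\\
\int(m+c+\gamma b)f\le\tfrac12(1+\gamma^2)\sigma^2f(0)+\tfrac12\Lambda\E|u|^3 .
\end{gathered}
\end{equation}

If known prices rise by $h$, take-up in this group is $\E\int_{A+h}^\infty f$.
It falls at rate $\E f(A)$ at $h=0$. Furthermore,
\[
\sigma^2|\E f(A)-f(0)|\le\Lambda\sigma^2\E|A|\le\Lambda\sigma^2\E|u|
\le\Lambda\E|u|^3 .
\]
Thus $f(0)$ can be replaced by $\E f(A)$ in (\ref{f0}), with total error at most
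$\varepsilon$ in each line.

Now average over technologies. The common bound on $f$ permits differentiation
under this average, so $\E f(A)$ averages to $D$. The integrals of $mf$, $cf$
and $bf$ average to $M$, $C$ and $B$. This proves the first line of
(\ref{local}) and the upper bound. The lower bound follows from
$L\ge\frac12(2M+C)$. $\blacksquare$

\subsection{Proofs of Theorem \ref{T4} and Corollary \ref{C1}}

With an exogenous hidden price, $\mu_i=0$ and $q(z)=\Pr(T_i\ge z)$ almost
everywhere. By Lemma \ref{L1}, the average maximized payoff is $\E(T_i-z)_+$.
Hence
\begin{equation}\label{Lz}
L(z)=\E(R_i-z-u_i)_+-\int_z^\infty q(z')\,dz'.
\end{equation}

\pf{Proof of Theorem \ref{T4}} The argument adapts the bound of Meilijson and
N\'adas (1979) for sums with given marginals. The variable $t(U,u_i)$ has the
distribution of $T_i$. Thus $\E R^*=\E R_i$ and $\E R^{*2}<\infty$, and
monotonicity in $\alpha$ makes each $t(\alpha,u_i)$ integrable.

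Fix $\alpha$, and put $h(u)=t(\alpha,u)$ and $z_0=\bar t(\alpha)$. By
(\ref{mean}), each type satisfies
\[
\E_i\int_{h(u)}^\infty s_{i,z}(u)\,dz
-\E_i\int_{-\infty}^{h(u)}\big(1-s_{i,z}(u)\big)dz=R_i-z_0 .
\]
Both expectations are finite and nonnegative, so the first is at least
$(R_i-z_0)_+$. Types are independent of $u_i$, so averaging over them gives
\[
\E(R_i-z_0)_+\le\E\int_{h(u_i)}^\infty Q(z,u_i)\,dz
=\int_\alpha^1\bar t-(1-\alpha)z_0 .
\]
Therefore
\[
\int_\alpha^1F_R^{-1}\le(1-\alpha)z_0+\E(R_i-z_0)_+\le\int_\alpha^1\bar t,
\]
which proves $R_i\cx R^*$. The map $r\mapsto\E(r-z-u_i)_+$ is convex, so
(\ref{Lz}) gives (\ref{point}).

For sharpness, index types by a uniform $\alpha$. Give type $\alpha$ the return
$\bar t(\alpha)$ and the technology of Lemma \ref{L3} with $y=u$ and
$a(u)=\bar t(\alpha)-t(\alpha,u)$. The monotonicity conditions of the theorem
are exactly those of the lemma. This type invests when $t(\alpha,u)\ge z$. The
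population therefore reproduces $Q$, and its returns are distributed as $R^*$.
$\blacksquare$

\pf{Proof of Corollary \ref{C1}} Put $\kappa=1-\rho$. Under (\ref{cf}),
$\int(Q(z,u)-Q(z,0))\,dz=-\kappa u$. Multiplying by $-u$ and averaging verifies
(\ref{rho}). Necessity in (a) now follows from Theorem \ref{T1}(b). The rest of
(a) follows from Theorem \ref{T4} and its construction, with
$t(\alpha,u)=\theta+F_\xi^{-1}(\alpha)-\kappa u$.

For (b), $T_i$ is $\mathcal N(\theta,\sigma_\xi^2+\kappa^2\sigma^2)$. Since
$\E[A_i\mid\text{type}]=0$, we have $\Var(T_i)=\Var(R_i)+\E W_i$. By
(\ref{three}), $\E W_i=\kappa\sigma^2-\bar C$. These equations give the formula
for $\bar C$, and (\ref{segment}) then confines $\Var(R_i)$ to (\ref{varset}).

If $\kappa=0$, that interval is a point, attained with no information. Otherwise
choose $\omega\in[\kappa,1]$ and put $\lambda=\kappa/\omega$. Let
$y=\lambda u+\nu$, where $\nu$ is independent
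$\mathcal N(0,\lambda(1-\lambda)\sigma^2)$ noise, so that $\E[u\mid y]=y$. Give
everyone the technology of Lemma \ref{L3} with $a(y)=\omega y$. Agents then
invest when $R_i-\omega\nu\ge z+\kappa u$. The variance of $\omega\nu$ is
$\kappa(\omega-\kappa)\sigma^2$, which covers $[0,\rho(1-\rho)\sigma^2]$.
Whenever it is at most $\sigma_\xi^2$, taking $R_i$ normal with mean $\theta$
and variance $\sigma_\xi^2-\Var(\omega\nu)$ reproduces (\ref{cf}). This attains
every point of (\ref{varset}).

In (c), $A_i$ is independent of $R_i$ by Lemma \ref{L1}, and $R_i-A_i$ is
normal. If a sum of two independent variables is normal, each is normal or
constant (Cram\'er, 1936). Hence $R_i$ is normal with mean $\theta$, allowing
variance zero. The populations just constructed have a common technology, so
they attain each such distribution with variance in (\ref{varset}).
$\blacksquare$

\section{Proof for Several Alternatives}\label{AppB}

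\pf{Proof of Theorem \ref{T3}} Fix a type. The vector $x=R_i-z_i$ has density
$f(x)=w(R_i-x)$, and $x_0=0$. Let $p_j(x)$ be the probability of choosing $j$,
and let $b(x)$ be minus the expected hidden price of the chosen alternative.
Define $m$ and $c$ as before. The decay condition bounds the integrals of $f$
and $|\nabla f|$ over every affine subspace. All constants in $O(\cdot)$ below
therefore depend only on $J$ and $K_0$.

\emph{Step 1: discard dominated alternatives.} Let
$N(x)=\{j:x_j\ge\max_lx_l-r\}$. An alternative outside $N(x)$ is worse in every
state than one with the largest $x_l$, so it is never chosen. Choosing the
latter without learning is free and loses at most $r$. Thus $m+c\le r$. Also
$|b|\le r$, because hidden prices have mean zero and differ by at most $r$. If
$N(x)$ has one element, then $m=c=b=0$.

\emph{Step 2: isolate pairs.} For $j<k$, use the coordinates $t=x_j-x_k$ and
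$y=(x_l-x_k)_{l\ne j,k}$. This change of variables preserves Lebesgue measure.
Let
\[
\Gamma_{jk}=\{|t|\le r,\ y_l<-2r\text{ for all }l\ne j,k\}.
\]
On this set $N(x)=\{j,k\}$, so the sets are disjoint.

Suppose $N(x)$ has at least two elements and $x$ lies in no $\Gamma_{jk}$. The
two leading alternatives then have $|t|\le r$, and some third alternative has
$-2r\le y_l\le0$. Such $x$ have probability $O(r^2)$. By Step 1 they contribute
$O(r^3)$ to the means of $m$, $c$ and $b$.

\emph{Step 3: apply the binary result.} Fix $y$ with all $y_l<-2r$. For
$|t|\le r$, the agent's strategy solves the binary problem of choosing between
$j$ and $k$, with expected gain $t$ and hidden price $u_j-u_k$. For $|t|>r$, the
binary problem has $m=c=b=0$. Let $\sigma_{jk}^2=\Var(u_j-u_k)\le r^2$. By
(\ref{two}),
\[
\int_{-r}^r(2m+c+b)\,dt=\sigma_{jk}^2,\qquad
\int_{-r}^r(m+c+\gamma b)\,dt\le\tfrac12(1+\gamma^2)\sigma_{jk}^2 .
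\]
We have $\int|f(t,y)-f(0,y)|\,dy=O(|t|)$. Replacing $f(t,y)$ by $f(0,y)$ on
$\Gamma_{jk}$ therefore changes the means by $O(r^3)$. Put
$d_{jk}=d_{kj}=\int_{y<0}f(0,y)\,dy$, which differs by $O(r)$ from the integral
over $y<-2r$. With $H_0=\sum_{j<k}d_{jk}\sigma_{jk}^2$ and $\gamma\in[0,1]$,
\begin{equation}\label{H0}
\int(2m+c+b)f=H_0+O(r^3),\qquad
\int(m+c+\gamma b)f\le\tfrac12(1+\gamma^2)H_0+O(r^3).
\end{equation}

\emph{Step 4: compare with the demand Jacobian.} If known prices rise by a
vector $h$, this type's share for $j$ is $\int p_j(x)f(x+h)\,dx$. Its
contribution to $\mathbf D_{jk}$ is $-\int p_j\,\partial_kf$. Outside the slabs
$\{|x_l-x_{l'}|\le r\}$, $l\ne l'$, the function $p_j$ equals the indicator that
$x_j$ is largest. Substituting this indicator everywhere changes the contribution
by $O(r)$.

By the divergence theorem, the substituted contribution is $-d_{jk}$ for
$k\ne j$. For $k=j$ it is $\sum_{l\ne j}d_{jl}$, where the sum includes $l=0$.
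The trace of this matrix times $\Sigma$ is $H_0$. The entries of $\Sigma$ are at
most $r^2$ in absolute value, so the type contributes $H_0+O(r^3)$ to $H$.

Substituting in (\ref{H0}) and averaging over types gives the first line of
(\ref{local}) and the upper bound. The lower bound again follows from
$L\ge\frac12(2M+C)$. $\blacksquare$

\section{Moment Inequalities and Attention}\label{AppC}

Dickstein and Morales (2018) derive their odds-based inequalities assuming that
the taste shock is independent of the agent's forecast. This generally fails
when attention is chosen. It is enough for tastes to be independent of the
technology.

\begin{prop}\label{P1}
Let the hidden price be exogenous, and let $R_i$ be independent of the
technology. Suppose $G(\cdot)=\Pr(R_i\ge\cdot)$ lies strictly between zero and
one, and that $\log G$ and $\log(1-G)$ are concave and have finite means when
evaluated at $z+u_i$. Then, with $G_i=G(Price_i)$ and allowing the value
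$+\infty$,
\[
\E\Big[S_i\frac{1-G_i}{G_i}-(1-S_i)\,\Big|\,z_i=z\Big]\ge0,\qquad
\E\Big[(1-S_i)\frac{G_i}{1-G_i}-S_i\,\Big|\,z_i=z\Big]\ge0 .
\]
\end{prop}

\pf{Proof} The first integrand equals $S_i/G_i-1$. Condition on a technology,
and let $(u^*,A^*)$ be the quantile coupling from Lemma \ref{L2}. Since $G$ is
continuous, $x=R_i-z$ is almost surely not an atom of $A$. Since $1/G$ is
nondecreasing, (\ref{rearr}) gives
\[
\E_i\Big[\frac{s_{i,z}(u)}{G(z+u)}\Big]
\ge\E\Big[\frac{1\{A^*\le x\}}{G(z+u^*)}\Big].
\]
Average over $R_i$. Using $t\ge1+\log t$ and $A\cx u$, the right side becomes
\[
\E\Big[\frac{G(z+A^*)}{G(z+u^*)}\Big]\ge1+\E\log G(z+A)-\E\log G(z+u)\ge1 .
\]
The second inequality follows by exchanging the two actions and using $1-G$.
$\blacksquare$

\medskip
By Lemma \ref{L3}, the model (\ref{cf}) with $\rho\in[0,1]$ is generated by
returns $R_i=\theta+\xi$ and the common technology with $a(u)=(1-\rho)u$. For
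normal $\xi$ and residuals with finite variance, Proposition \ref{P1} therefore
shows that the odds-based inequalities hold at $(\theta,\sigma_\xi)$. Harris
(2021, Appendix C.2) argues for this conclusion but does not prove it.

\end{document}
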